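# Monte-Carlo Policy Improvement without Discounting in Finite Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monte-Carlo method of Jaakkola, Singh, and Jordan evaluates a stochastic policy using a discount factor that approaches one slowly enough for the values to converge. Policy improvement, however, uses only differences of values. We ask what these differences do when the discount approaches one quickly or is left out. Consider a fixed, fully randomized policy in a finite irreducible problem with bounded rewards. Without discounting, the estimated advantages converge in distribution to exactly one half of the true advantages plus logistic noise. Outside a degenerate case, a greedy choice between two actions thereby becomes a Boltzmann choice. Under every deterministic schedule that tends to one and is shared by all the values, the estimates are asymptotically a random multiple, at least one half, of the true advantages, plus symmetric noise. We give necessary and sufficient conditions on such a schedule for consistent estimation of a nonzero advantage, both in probability and almost surely. Finally, with an exploration floor and growing batches, policy improvement converges to the set of stationary policies with no discounting at all.

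## 1 INTRODUCTION

A learner in a partially observable Markov decision problem (POMDP) may never be able to tell that it has returned to an earlier state. It therefore has no natural point at which to stop crediting an action with later rewards. Jaakkola, Singh, and Jordan (1995), hereafter JSJ, dealt with this by discounting the rewards, centering them at an estimate of their average, and letting the discount factor $\gamma_t$ tend to one. They sketched one feasible schedule and remarked that $\gamma_t=1$ does not give convergent values.

That remark is correct. But their improvement step consults only the advantages $Q(m,a)-V(m)$, in which the diverging parts of the values may cancel. Is there a schedule that approaches one too quickly for policy improvement? And what does the learner compute if it does not discount?

Later work on POMDPs has largely kept either a constant discount, which leaves a bias (Baxter & Bartlett, 2001; Weaver & Tao, 2001), or a recognizable recurrent state (Marbach & Tsitsiklis, 2001). The closest result is due to Glynn and Olvera-Cravioto (2019), with an extension by Wang and Plecháč (2019). They showed that an undiscounted likelihood ratio estimator, centered at the *true* average reward, is asymptotically unbiased and converges in distribution to a stochastic integral. A learner has to estimate that average, and we shall see that doing so changes both the mean and the law of the limit.

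Related phenomena are known in other settings. Variance estimators without truncation have random limits (Kiefer & Vogelsang, 2002), and Markov chains give rise to Lévy areas with a drift (Lopusanschi & Simon, 2018). Sufficient conditions for almost sure convergence of lag-window estimators are given by Flegal and Jones (2010) and Vats, Flegal, and Jones (2018).

In this paper we identify the undiscounted limit for finite irreducible problems and show that it is extremal among deterministic shared schedules tending to one. We determine exactly which of those schedules give consistent advantages, and show that a batch improvement algorithm does not need consistency.

## 2 MONTE-CARLO ADVANTAGES

There are finitely many states, messages and actions. Including the message in the state, we may assume that state $s$ always emits the message $m(s)$. Rewards are bounded, and the law of $(r_t,s_{t+1})$ given the past depends only on $(s_t,a_t)$. We write $\mu(a|m)$ for the policy, keeping $\pi$ for the number. Throughout, all $\mu(a|m)$ are positive and the resulting chain of states is irreducible. The initial state is arbitrary.

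Let $R$ be the average reward, and let $P(m)$, $P(m,a)$ and $P(s|m)$ be the stationary probabilities. The values of the underlying states satisfy

$$Q(s,a)=E\{r_t-R+V(s_{t+1})\mid s_t=s,a_t=a\},\qquad V(s)=\sum_a\mu(a|m(s))Q(s,a).$$

Averaging them over $P(s|m)$ gives $Q(m,a)$ and $V(m)$. The advantage is $A(m,a)=Q(m,a)-V(m)$, and $A$ denotes the vector of all advantages.

A *schedule* is a deterministic sequence $\gamma_t\in[0,1]$ used for all messages and actions. Put $\Gamma_{ij}=\gamma_{i+1}\cdots\gamma_j$ for $i\le j$, with $\Gamma_{ii}=1$, and put $\Gamma_{ij}=0$ for $i>j$. Let $\chi_i(m)$ indicate that $m$ occurs at time $i$, and let $K_t(m)$ count its occurrences up to $t$. With the running mean $\bar r$ of $r_1,\dots,r_t$ as the estimate of $R$, the recursions of JSJ (their equations 4, 5, 7 and 8) unfold to

$$V_t(m)=\frac1{K_t(m)}\sum_{i\le t}\chi_i(m)\,G_i,\qquad G_i=\sum_{j=i}^t\Gamma_{ij}(r_j-\bar r). \tag{1}$$

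Replacing $m$ by $(m,a)$ gives $Q_t(m,a)$. We study $A_t(m,a)=Q_t(m,a)-V_t(m)$, taken to be zero until $(m,a)$ has occurred.

Three quantities describe a schedule:

$$H_t=\sum_{i\le t}\Gamma_{it}=1+\gamma_tH_{t-1},\qquad c_t=\frac1{t^2}\sum_{j\le t}H_j,\qquad d_t=\frac1t\sum_{j\le t}(1-\gamma_j).$$

Here $H_t\le t$ is the horizon over which a reward is credited backwards, so $c_t\le(t+1)/2t$. We call the schedule *admissible* if $d_t\to0$. Every schedule with $\gamma_t\to1$ is admissible.

The noise is described by two martingale difference sequences,

$$\zeta_j(m,a)=\frac{\chi_j(m,a)}{P(m,a)}-\frac{\chi_j(m)}{P(m)},\qquad D_j=r_j-R+V(s_{j+1})-V(s_j).$$

In the stationary regime $E\{\zeta_jD_j\}=A$. Let $\sigma^2=E\{D_j^2\}$, which is the asymptotic variance of the rewards, and let

$$\Omega=\sigma^2E\{\zeta_j\zeta_j^{\top}\}-AA^{\top}.$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality.

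## 3 EVALUATION WITHOUT DISCOUNTING

A small example shows what to expect. Let there be one state and two actions, paying 1 and 0. Take $\gamma_t=1$ and write $x_i=r_i-\bar r$. Once both actions have been tried, equation 1 gives

$$Q_t(m,1)-Q_t(m,0)=\frac{\sum_{i\le j}x_ix_j}{\sum_ix_i^2}=\frac12,$$

because $\sum_i x_i=0$. The true difference is 1. Half of it is lost, however long the trajectory. The same fraction is lost in every problem.

**Theorem 1** *Let $\gamma_t=1$ for all $t$. Then $V_t(m)/\sqrt t$ converges in distribution to $N(0,\sigma^2/12)$, whereas $E\{A_t\}=A/2+O(t^{-1/2})$. For every vector $w$,*

$$w^{\top}A_t\ \Rightarrow\ \frac12\,w^{\top}A+\frac{\sqrt{w^{\top}\Omega w}}{2\pi}\,L, \tag{2}$$

*where $L$ is standard logistic: $\Pr\{L\le x\}=1/(1+e^{-x})$.*

All proofs are in the Appendix. The noise in equation 2 has the law of the area enclosed by a planar Brownian bridge, which was computed by Lévy (1951).

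To interpret the theorem, take two actions $a,a'$ at the same message and put

$$\Delta=Q(m,a)-Q(m,a'),\qquad \tau=\frac1\pi\sqrt{\frac{\sigma^2}{P(m,a)}+\frac{\sigma^2}{P(m,a')}-\Delta^2}.$$

Equation 2 says that $Q_t(m,a)-Q_t(m,a')\Rightarrow(\Delta+\tau L)/2$. If $\tau>0$, it follows that

$$\Pr\{Q_t(m,a)>Q_t(m,a')\}\ \longrightarrow\ \frac{e^{Q(m,a)/\tau}}{e^{Q(m,a)/\tau}+e^{Q(m,a')/\tau}}. \tag{3}$$

Thus a learner that chooses greedily between two undiscounted values is, in the limit, sampling from a Boltzmann distribution over the true values. The temperature $\tau$ is set by the problem and the policy being evaluated. In the example above it is zero.

## 4 GENERAL DISCOUNT SCHEDULES

The next theorem shows that no admissible schedule loses more of the signal than the undiscounted one.

**Theorem 2** *For every admissible schedule,*

$$E\{A_t\}=(1-c_t)A+O\big(t^{-1/2}+d_t^{1/2}\big). \tag{4}$$

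*Every sequence of times tending to infinity has a subsequence along which $c_t\to c\in[0,\frac12]$ and*

$$A_t\ \Rightarrow\ \Lambda A+\sqrt W\,Z,$$

*with convergence of all moments. Here $Z\sim N(0,\Omega)$ is independent of the pair of scalars $(\Lambda,W)$, whose law depends only on the schedule and the subsequence. Moreover*

$$\Lambda\ge\tfrac12\ \text{ almost surely},\qquad E\{\Lambda\}=1-c,\qquad E\{W\}\le\tfrac13\,(E\{\Lambda\})^2. \tag{5}$$

*Without discounting, both inequalities are equalities.*

The undiscounted rule therefore has the smallest multiplier, and the largest variance of the noise $\sqrt WZ$ relative to the squared mean multiplier. Since $\Lambda$ is positive and that noise is symmetric, every admissible schedule tends to rank actions correctly: if $\Delta>0$, then

$$\liminf_t\Pr\{Q_t(m,a)>Q_t(m,a')\}>\tfrac12.$$

We can also say exactly when the noise disappears. Let $h_n=\max_{j\le2^n}H_j$.

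**Theorem 3** *Let the schedule be admissible and let $A(m,a)\ne0$.*

*(i) $A_t(m,a)\to A(m,a)$ in probability if and only if $H_t/t\to0$.*

*(ii) $A_t(m,a)\to A(m,a)$ almost surely if and only if*

$$\sum_n\exp(-\delta\,2^n/h_n)<\infty\quad\text{for every }\delta>0. \tag{6}$$

*Both conditions are also sufficient when $A(m,a)=0$.*

No monotonicity or regularity of the schedule is assumed. Condition 6 has the form of Prokhorov's (1959) criterion for the strong law of large numbers.

For example, $\gamma_t=1-t^{-\alpha}$ with $0<\alpha<1$ has $H_t\sim t^\alpha$ and satisfies condition 6. The schedule suggested by JSJ is of the order given by $\alpha=1/4$. The boundary lies much further out. If, for large $t$,

$$\gamma_t=1-\frac{(\log\log t)^\alpha}{t},\qquad\alpha>0,$$

then $H_t\sim t/(\log\log t)^\alpha$. Nonzero advantages are then estimated consistently in probability for every $\alpha>0$, but almost surely only for $\alpha>1$.

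## 5 THE ALGORITHM

Equation 4 suggests that improvement does not require consistent estimates. By equation 3, a greedy step would on average move a two-action policy towards a Boltzmann policy. We therefore use a step that is linear in the advantages.

Fix $\eta>0$ below the reciprocal of the number of actions, and let $\Pi$ be the set of policies with all $\mu(a|m)\ge\eta$. At stage $n$ the learner follows $\mu_n\in\Pi$ for $T_n\ge2$ steps, starting wherever the previous stage ended. It computes equation 1 from these steps alone, restarting the schedule, and sets

$$\mu_{n+1}=\mathrm{Proj}_\Pi(\mu_n+\epsilon_nS_n),\qquad S_n(m,a)=\frac{K_{T_n}(m)}{T_n}\,A_{T_n}(m,a),$$

where the projection is Euclidean.

Call $\mu\in\Pi$ *stationary* if every action with $\mu(a|m)>\eta$ maximizes $Q^\mu(m,\cdot)$. This is the stopping condition of JSJ, adapted to the floor $\eta$.

**Theorem 4** *Suppose the deterministic step sizes $\epsilon_n>0$ and batch lengths satisfy*

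$$\sum_n\epsilon_n=\infty,\qquad\sum_n\epsilon_n^2<\infty,\qquad\sum_n\epsilon_n\,(1/T_n+d_{T_n})<\infty.$$

*Then almost surely the average reward $R(\mu_n)$ converges, and every limit point of $\mu_n$ is stationary.*

Suitable batch lengths exist for every admissible schedule. Without discounting one may take $\epsilon_n=1/n$ and $T_n=n+1$. The learner then uses no discount factor, mixing time or recurrent state.

## 6 CONCLUSIONS

In the Monte-Carlo method studied here, discounting makes the estimates settle down, but it is not needed to give them the right direction. With no discounting, half of each advantage survives and the error is logistic. Other admissible schedules retain at least as much signal, and Theorem 3 identifies those that remove the error.

Our results concern deterministic schedules shared by all the values, and a policy held fixed during each evaluation. They do not cover the on-line variant of JSJ, in which the policy changes while the averages accumulate.

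## APPENDIX

### Preliminaries

Let $\mathcal F_j$ be the history up to and including $s_{j+1}$. Constants $C$ do not depend on $t$, the schedule or the initial state. We write $\mathcal O(x)$ for a random term whose $L^p$ norm is at most $C_px$ for every $p$. By the Borel–Cantelli lemma, an $\mathcal O(t^{-1/2})$ term tends to zero almost surely. Let $B$ bound $|D_j|$ and the coordinates of $\zeta_j$.

An *observable* is a sequence $x_j=f(s_j,a_j,r_j,s_{j+1})$ with $f$ bounded, and $x^*$ is its stationary mean. As in Glynn and Olvera-Cravioto (2019), we use Poisson's equation to write

$$x_j=x^*+x_j'+U(s_j)-U(s_{j+1}), \tag{7}$$

where $x'$ is an observable martingale difference sequence. For the rewards, $x'=D$ and $U=V$.

Call a sequence of weights *regular* if its supremum norm and total variation are at most $C$. Summation by parts shows that regular weights give $|\sum_jw_j(U(s_j)-U(s_{j+1}))|\le C$.

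For martingale differences and $p\ge2$, Burkholder's inequality gives $\|\sum y_j\|_p\le C_p(\sum\|y_j\|_p^2)^{1/2}$ (Hall & Heyde, 1980). Hence for an observable and regular weights

$$\sum_{j\le t}w_j(x_j-x^*)=\mathcal O(\sqrt t). \tag{8}$$

Apply the same inequality twice, treating $i<j$ and $i>j$ separately. For any bounded martingale differences $x,y$ and deterministic array $k$, this gives

$$\sum_{i\ne j}k_{ij}x_iy_j=\mathcal O\Big(\big(\textstyle\sum k_{ij}^2\big)^{1/2}\Big). \tag{9}$$

The sum in equation 9 has mean zero.

With bars denoting averages over $1,\dots,t$, define

$$\langle x,y\rangle_t=\frac1t\sum_{i,j\le t}\Gamma_{ij}(x_i-\bar x)(y_j-\bar y)=\frac1t\sum_{i,j\le t}k_{ij}x_iy_j,$$

where

$$k_{ij}=\Gamma_{ij}-\frac{F_i}t-\frac{H_j}t+c_t,\qquad F_i=\sum_{j\le t}\Gamma_{ij}.$$

The matrix $k$ is $\Gamma$ multiplied on both sides by an orthogonal projection. Thus $\sum k_{ij}^2\le\sum\Gamma_{ij}^2\le t^2c_t$. Its trace is $t(1-c_t)$.

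Since $H_{j+1}\le H_j+1$ and $F_i\le F_{i+1}+1$, the sequences $H_j/t$ and $F_i/t$ are regular. So are the rows, the columns and the diagonal of $k$. For observable martingale differences, equations 8 and 9 now give

$$\langle x,y\rangle_t=(1-c_t)(xy)^*+\frac1t\sum_{i\ne j}k_{ij}x_iy_j+\mathcal O(t^{-1/2}), \tag{10}$$

and the middle term is $\mathcal O(\sqrt{c_t})$. Replacing arbitrary observables $x,y$ by $x',y'$ changes $\langle x,y\rangle_t$ by a bounded amount, by regularity of the rows and columns. Hence $\langle x,y\rangle_t=\mathcal O(1)$ for all observables.

**Lemma** *For every schedule, $A_t=\langle\zeta,D\rangle_t+\mathcal O(t^{-1/2}+d_t^{1/2})$. For an admissible schedule the remainder also tends to zero almost surely.*

*Proof.* Fix a coordinate $(m,a)$. Equation 1 gives

$$V_t(m)=\bar G+\frac{\langle\chi(m),r\rangle_t}{K_t(m)/t}, \tag{11}$$

and likewise for $Q_t(m,a)$. The two frequencies equal their stationary values up to $\mathcal O(t^{-1/2})$. The probability that either is below half its stationary value decays faster than any power of $t$, and on that event all the estimates are $O(t)$. Therefore

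$$A_t=\langle\zeta,r\rangle_t+\mathcal O(t^{-1/2})=\langle\zeta,D\rangle_t+\langle\zeta,y\rangle_t+\mathcal O(t^{-1/2}),$$

where $y_j=V(s_j)-V(s_{j+1})$.

Define the trace $z_j=\gamma_jz_{j-1}+\zeta_j$, with $z_0=0$. Then

$$t\langle\zeta,y\rangle_t=\sum_jz_jy_j-\bar y\sum_iF_i\zeta_i-\bar\zeta\sum_j(H_j-tc_t)y_j.$$

The last two terms are $\mathcal O(\sqrt t)$, because $|\bar y|\le C/t$ and the last sum is at most $Ct$ in absolute value. Summation by parts gives

$$\sum_jz_jy_j=\sum_j\zeta_jV(s_j)-z_tV(s_{t+1})-\sum_j(1-\gamma_j)z_{j-1}V(s_j).$$

The first two terms on the right are again $\mathcal O(\sqrt t)$.

For the third, let $\psi(z)=\sqrt{\lambda^2+z^2}$ with $\lambda>0$. Convexity gives $\psi(\gamma z)\le\psi(z)-(1-\gamma)(|z|-\lambda)$. Since $\psi''\le1/\lambda$,

$$\psi(z_j)\le\psi(z_{j-1})-(1-\gamma_j)(|z_{j-1}|-\lambda)+\psi'(\gamma_jz_{j-1})\zeta_j+\frac{B^2}{2\lambda}.$$

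Sum this, using $\psi(z_t)\ge\psi(z_0)$ and $|\psi'|\le1$, to get

$$\frac1t\sum_j(1-\gamma_j)|z_{j-1}|\le\lambda d_t+\frac{B^2}{2\lambda}+\mathcal O(t^{-1/2}),$$

uniformly in $\lambda$. Taking $\lambda=d_t^{-1/2}$ proves the moment bound; if $d_t=0$ the left side vanishes. Taking $\lambda$ fixed but arbitrarily large proves almost sure convergence. □

### Proof of Theorem 2

Equation 4 follows from the Lemma and equation 10. These also show that $A_t=\mathcal O(1)$, so convergence in distribution implies convergence of moments.

On the unit square put $g_t(x,y)=\Gamma_{\lceil tx\rceil,\lceil ty\rceil}\mathbf 1\{x\le y\}$. These functions take values in $[0,1]$ and have total variation at most 2 in each variable. By the Kolmogorov–Riesz theorem they are relatively compact in $L^2$. Pass to a subsequence with $g_t\to g$.

The factor $\mathbf 1\{x\le y\}$ matters only on a set of area $1/2t$. Hence $c_t\to c=\iint g$, and the step function with values $k_{ij}$ converges in $L^2$ to

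$$k(x,y)=g(x,y)-\int g(x,y')\,dy'-\int g(x',y)\,dx'+c.$$

List the functions $\sqrt2\cos2\pi nx$ and $\sqrt2\sin2\pi nx$, $n\ge1$, as $e_1,e_2,\dots$. Expand $k(x,y)=\sum\kappa_{pq}e_p(x)e_q(y)$.

If $\sigma=0$, then $D$, $A$ and $\Omega$ vanish, and $A_t\Rightarrow0$. Assume $\sigma>0$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) gives, jointly for finitely many $p$,

$$\frac1{\sqrt t}\sum_je_p(j/t)\,(\zeta_j,D_j)\ \Rightarrow\ \Big(\frac{AY_p+Z_p}\sigma,\ \sigma Y_p\Big).$$

Here $Y_p\sim N(0,1)$ and $Z_p\sim N(0,\Omega)$ are all independent. The increments are $O(t^{-1/2})$, and the conditional covariances converge by equation 8. Subtracting the diagonal terms, we obtain

$$\frac1t\sum_{i\ne j}e_p(i/t)e_q(j/t)\zeta_iD_j\ \Rightarrow\ (AY_p+Z_p)Y_q-\delta_{pq}A.$$

By equation 9, truncating the expansion of $k$ changes the middle term of equation 10, in the limit superior of its $L^2$ norm, by at most $C$ times the $L^2$ truncation error. Letting that error tend to zero yields

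$$A_t\Rightarrow\Lambda A+\sum_pZ_p\sum_q\kappa_{pq}Y_q,\qquad\Lambda=1-c+\sum_{p,q}\kappa_{pq}(Y_pY_q-\delta_{pq}).$$

Given the $Y$'s, the noise term is $N(0,W\Omega)$ with

$$W=\sum_p\Big(\sum_q\kappa_{pq}Y_q\Big)^2.$$

This is the asserted form, with $E\{\Lambda\}=1-c$ and $E\{W\}=\|k\|^2$.

To bound $\Lambda$, note that the same argument gives $\langle D,D\rangle_t\Rightarrow\sigma^2\Lambda$. Put $x_j=D_j-\bar D$ and $b_j=\gamma_jb_{j-1}+x_j$, with $b_0=0$. Then $2b_jx_j=x_j^2+b_j^2-\gamma_j^2b_{j-1}^2$, and summing gives

$$\langle D,D\rangle_t=\frac1t\sum_jb_jx_j\ge\frac1{2t}\sum_jx_j^2\ \longrightarrow\ \frac{\sigma^2}2.$$

Thus $\Lambda\ge1/2$. The law of $\Lambda$ does not depend on the problem, so assuming $\sigma>0$ here costs nothing.

To bound $\|k\|$, order three independent uniform points as $x<y<v$. Put $\alpha=g_t(x,y)$ and $\beta=g_t(y,v)$, so that $g_t(x,v)=\alpha\beta$. Then

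$$\iint g_t=\tfrac16E\{\alpha+\beta+\alpha\beta\},\qquad\iint g_t^2=\tfrac16E\{\alpha^2+\beta^2+\alpha^2\beta^2\}.$$

The squared norms of the row and column integrals of $g_t$ are $\frac13E\{\alpha^2\beta\}$ and $\frac13E\{\alpha\beta^2\}$. Consequently

$$\|k\|^2-c^2+c=\lim\tfrac16E\{\alpha^2+\beta^2+\alpha^2\beta^2-2\alpha^2\beta-2\alpha\beta^2+\alpha+\beta+\alpha\beta\}.$$

The polynomial is convex in each variable separately, and its values at the corners of the unit square are $0,2,2,2$. Hence

$$\|k\|^2\le\tfrac13-c+c^2=\tfrac13(1-c)^2-\tfrac13c(1-2c)\le\tfrac13(1-c)^2.$$

The equality case is computed next. □

### Proof of Theorem 1

Here $d_t=0$, $c_t=(t+1)/2t$ and $g_t=\mathbf 1\{x\le y\}$, so no subsequence is needed. Equation 4 gives the mean. The limiting kernel is, almost everywhere,

$$k(x,y)=\tfrac12\,\mathrm{sgn}(y-x)-(y-x)=\sum_{n\ge1}\frac{\sin2\pi n(y-x)}{\pi n}.$$

Thus $\kappa$ is antisymmetric, with entries $\pm1/(2\pi n)$ joining the cosine and sine of frequency $n$. It follows that

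$$\Lambda=\frac12,\qquad W=\sum_{n\ge1}\frac{Y_{2n-1}^2+Y_{2n}^2}{4\pi^2n^2},\qquad E\{W\}=\frac1{12}.$$

As in Lévy's computation,

$$E\{e^{-u^2W/2}\}=\prod_{n\ge1}\Big(1+\frac{u^2}{4\pi^2n^2}\Big)^{-1}=\frac{u/2}{\sinh(u/2)}.$$

This is the characteristic function of $L/2\pi$, which proves equation 2.

Finally, equations 11 and 7 give $V_t(m)=\sum_j(j/t-c_t)D_j+\mathcal O(1)$. The martingale central limit theorem applies, with limiting variance $\sigma^2\int_0^1(x-\frac12)^2dx=\sigma^2/12$. □

### Proof of Theorem 3

Fix the coordinate $(m,a)$ and omit it from the notation.

*Part (i).* Since $H_{t-q}\ge H_t-q$, we have $H_t^2/2t^2\le c_t\le\max_{j\le t}H_j/t$. So $c_t\to0$ if and only if $H_t/t\to0$. If $c_t\to0$, the Lemma and equation 10 give $A_t\to A$ in $L^2$. Conversely, $A_t$ is bounded in $L^2$, so convergence in probability implies $E\{A_t\}\to A$. When $A\ne0$, equation 4 then forces $c_t\to0$.

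For part (ii), the Lemma lets us replace $A_t$ by $\langle\zeta,D\rangle_t$. Write $N=2^n$ and $h=h_n$. For $i\le j\le N$ we have $(j-i+1)\Gamma_{ij}\le H_j\le h$. Thus $\Gamma_{ij}$ loses a factor of at least 2 whenever $j$ advances by $\lceil2h\rceil$. Therefore, up to time $N$,

$$F_i\le6h,\qquad\|\Gamma\|_{\rm op}^2\le6h^2,\qquad\sum\Gamma_{ij}^2\le Nh, \tag{12}$$

where the middle bound is the product of the largest row and column sums.

*Sufficiency.* With $M_t=\sum_{j\le t}\gamma_jz_{j-1}D_j$,

$$t\langle\zeta,D\rangle_t=\sum_j\zeta_jD_j+M_t-\bar D\sum_jz_j-\bar\zeta\sum_jH_jD_j+t^2c_t\bar\zeta\bar D. \tag{13}$$

The first term divided by $t$ tends to $A$ almost surely.

We bound $\sum_{j\le N}z_j^2=\|\Gamma^{\top}\zeta\|^2$ by the Gaussian linearization of Hsu, Kakade, and Zhang (2012). Let $X$ be an independent standard Gaussian vector, and let $\theta=1/(24B^2h^2)$. The Azuma–Hoeffding bound $E\{e^{w^\top\zeta}\}\le e^{B^2\|w\|^2/2}$ gives

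$$E\{e^{\theta\|\Gamma^{\top}\zeta\|^2}\}=E\{e^{\sqrt{2\theta}\,\zeta^{\top}\Gamma X}\}\le E\{e^{\theta B^2\|\Gamma X\|^2}\}\le e^{2\theta B^2Nh}.$$

The last step uses equation 12 and $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. Hence $\sum_{j\le N}z_j^2\le3B^2Nh$, except with probability at most $e^{-N/24h}$.

Martingale differences with predictable bounds $b_j$ satisfy

$$\Pr\Big\{\max_t\Big|\sum_{j\le t}y_j\Big|\ge x,\ \sum_jb_j^2\le v\Big\}\le2e^{-x^2/2v}.$$

Fix $\delta\in(0,1)$. Outside an event of probability $Ce^{-\delta^2N/(Ch)}$, we therefore have for all $t\le N$

$$|M_t|\le\delta N,\qquad\Big|\sum_{j\le t}\zeta_j\Big|,\ \Big|\sum_{j\le t}D_j\Big|\le\frac{\delta N}{\sqrt h},\qquad\Big|\sum_{j\le t}H_jD_j\Big|,\ \Big|\sum_{j\le t}z_j\Big|\le CN\sqrt h.$$

The bound on $\sum z_j$ is by Cauchy–Schwarz. Also $t^2c_t\le Nh$. So for $N/2<t\le N$, each of the last four terms of equation 13 is at most $C\delta N$ in absolute value. Condition 6 and the Borel–Cantelli lemma finish this direction.

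*Necessity.* Suppose the series diverges for some $\delta>0$. By part (i) we may assume $h_n/2^n\to0$.

Call $n$ a record if $h_n>h_{n-1}$, counting $n=0$ as a record, and put $p_n=\exp(-\delta2^n/h_n)$. The terms from a record $n$ up to the next record sum to at most

$$\sum_{q\ge0}\exp(-\delta2^{n+q}/h_n)\le p_n\sum_{q\ge0}e^{-\delta(2^q-1)}.$$

So $\sum p_n$ diverges over records. The terms with $h_n<2^{3n/4}$ are summable and can be discarded. We can then keep only large $n$ of one parity, with the sum still divergent.

For each remaining $n$, choose $u\in(2^{n-1},2^n]$ with $H_u=h$. Put $\ell=\lfloor h/2\rfloor$ and $I=\{u-\ell+1,\dots,u\}$. These windows are disjoint, because $u-\ell>2^{n-2}$. From $h=H_u\le\ell+\Gamma_{u-\ell,u}h$ we get $\Gamma_{ij}\ge1/2$ for $i\le j$ in $I$.

We now perturb the policy slightly during $I$. Let

$$\lambda^2=\frac{\delta}{3B^2},\qquad\theta=\frac{\lambda\sqrt u}{\ell}\to0,$$

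and let $\widetilde{\Pr}$ have density $\prod_{j\in I}(1+\theta\zeta_j)$. It agrees with $\Pr$ on $\mathcal F_{u-\ell}$. Define

$$v_j=E\{\zeta_j^2|s_j\},\qquad w_j=E\{\zeta_jD_j|s_j\}$$

under the original law. These are observables with $w^*=A\ne0$, and hence $v^*>0$. Under $\widetilde{\Pr}$, the sequences

$$\tilde\zeta_j=\zeta_j-\theta v_j\mathbf 1_I(j),\qquad\tilde D_j=D_j-\theta w_j\mathbf 1_I(j)$$

are bounded martingale differences. Expand $\langle\zeta,D\rangle_u$ accordingly. By equation 12, $k_{ij}=\Gamma_{ij}+O(h/u)$, and every row and column of $k$ has squared norm at most $Ch$. There are three kinds of terms.

1. The term $\langle\tilde\zeta,\tilde D\rangle_u$ tends to $A$ in $\widetilde{\Pr}$-probability. Its off-diagonal part is $\mathcal O(\sqrt{c_u})$ by equation 9. Its diagonal part is $u^{-1}\sum_{j\le u-\ell}\zeta_jD_j+O(h/u)$.

2. The cross term $\frac\theta u\sum_{j\in I}w_j\sum_ik_{ij}\tilde\zeta_i$ has $L^1$ norm at most $C\theta\ell\sqrt h/u=C\lambda\sqrt{h/u}\to0$. The other cross term is bounded in the same way.

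3. The remaining term is $\lambda^2\ell^{-2}\sum_{i,j\in I}k_{ij}v_iw_j$. Under $\widetilde{\Pr}$, the martingale part in equation 7 acquires a drift $O(\theta)$ per step. So $\sum_{j\in I}k_{ij}(w_j-A)$ and $\sum_{i\in I}k_{ij}(v_i-v^*)$ have $L^2$ norm at most $C(\sqrt\ell+\theta\ell)=o(\ell)$. The term therefore equals $\lambda^2v^*A\,\ell^{-2}\sum_{i,j\in I}\Gamma_{ij}+o(1)$ in probability, and $\ell^{-2}\sum_{i,j\in I}\Gamma_{ij}\ge1/4$.

It follows that the event

$$\mathcal E_n=\{|\langle\zeta,D\rangle_u-A|\ge\lambda^2v^*|A|/5\}$$

has $\widetilde{\Pr}$-probability tending to one. Let $I_n$ indicate that $\widetilde{\Pr}\{\mathcal E_n|\mathcal F_{u-\ell}\}\ge1/2$. Then $E\{I_n\}\to1$ under either law.

Since $\ell\ge h/3$, the conditional second moment of the density is at most $(1+\theta^2B^2)^\ell\le1/p_n$. The Cauchy–Schwarz inequality gives

$$\Pr\{\mathcal E_n|\mathcal F_{u-\ell}\}\ge\tfrac14\,p_nI_n.$$

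The ratio of the partial sums of $p_nI_n$ and of $p_n$ tends to one in $L^1$. Hence $\sum p_nI_n=\infty$ almost surely. Each $\mathcal E_n$ is determined before the next window begins. By the conditional Borel–Cantelli lemma (Hall & Heyde, 1980), infinitely many $\mathcal E_n$ occur almost surely, so $A_t$ does not converge to $A$. □

### Proof of Theorem 4

The constants above are uniform on the compact set $\Pi$. This is because the stationary probabilities and suitably normalized solutions of Poisson's equation depend continuously on $\mu$.

Put $J^\mu(m,a)=P^\mu(m)A^\mu(m,a)$, and let $E_n$ denote expectation given the history at the start of stage $n$. Equations 4 and 8, together with $A_t=\mathcal O(1)$, give

$$E_n\{S_n\}=(1-c_{T_n})J^{\mu_n}+O(b_n),\qquad E_n\{\|S_n\|^2\}\le C,$$

where $b_n^2=1/T_n+d_{T_n}$ and $1-c_{T_n}\ge1/4$.

By Theorem 1 of JSJ, $J^\mu$ is the gradient of $R$ along the set of policies. Since $R$ is a rational function without poles on $\Pi$, there is a $\lambda>0$ such that on $\Pi$

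$$|R(\nu)-R(\mu)-J^\mu\cdot(\nu-\mu)|\le\tfrac\lambda2\|\nu-\mu\|^2.$$

Following Davis and Drusvyatskiy (2019), define

$$\phi(\mu)=\max_{\nu\in\Pi}\,[R(\nu)-\lambda\|\nu-\mu\|^2].$$

The bracket is strictly concave in $\nu$, so its maximizer $\hat\mu$ is unique and continuous in $\mu$. Put $\rho(\mu)=\|\hat\mu-\mu\|$. If $\rho(\mu)=0$, then $J^\mu\cdot(\nu-\mu)\le0$ for all $\nu\in\Pi$, which means that $\mu$ is stationary. In general $R(\hat\mu)-R(\mu)\ge\lambda\rho^2$, and so $J^\mu\cdot(\hat\mu-\mu)\ge\lambda\rho^2/2$.

Projection does not increase the distance to $\hat\mu_n$. Therefore

$$\phi(\mu_{n+1})\ge\phi(\mu_n)+2\lambda\epsilon_nS_n\cdot(\hat\mu_n-\mu_n)-\lambda\epsilon_n^2\|S_n\|^2.$$

Taking expectations and absorbing the cross term $b_n\rho(\mu_n)$ gives

$$E_n\{\phi(\mu_{n+1})\}\ge\phi(\mu_n)+\frac{\lambda^2}8\epsilon_n\rho(\mu_n)^2-C(\epsilon_nb_n^2+\epsilon_n^2).$$

The last terms are summable and $\phi$ is bounded. By the almost supermartingale theorem (Robbins & Siegmund, 1971), almost surely $\phi(\mu_n)$ converges and $\sum\epsilon_n\rho(\mu_n)^2<\infty$.

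The martingale $\sum\epsilon_n(\|S_n\|-E_n\{\|S_n\|\})$ is bounded in $L^2$ and thus converges. Hence, almost surely and uniformly in $n'>n$,

$$\|\mu_{n'}-\mu_n\|\le C\sum_{n\le i<n'}\epsilon_i+o(1).$$

Suppose $\rho(\mu_n)\ge2\delta>0$ infinitely often. By uniform continuity, $\rho$ would stay above $\delta$ on infinitely many disjoint stretches whose total step sizes are bounded below. This contradicts $\sum\epsilon_n\rho(\mu_n)^2<\infty$. So $\rho(\mu_n)\to0$, and every limit point is stationary. Finally $\phi(\mu_n)-R(\mu_n)\to0$, so $R(\mu_n)$ converges. □
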